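# Dynamic Facility Location and k-Clustering with Fast Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study facility location, $k$-median and $k$-means in a general metric space whose points are inserted and deleted. Constant factor approximations can be maintained in $\widetilde O(n)$ time per update for facility location, and in $\widetilde O(k)$ time for the other two problems. These bounds are regarded as optimal, but the matching lower bounds only concern insertions. We ask how much time a deletion needs.

We show that polylogarithmic time suffices. For all three problems, we give deterministic algorithms that maintain a constant factor approximation, spend $\widetilde O(n)$ amortized time per insertion, and process the first $t$ deletions after any insertion in $\widetilde O(t)$ total time, for every $t$. For facility location, the amortized recourse is constant. We also prove that, for $k\ge n^{1/2+\varepsilon}$, any $k$-median or $k$-means algorithm with such fast deletions needs $\Omega(n)$ time per insertion.

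## 1 Introduction

Data leaves a clustering for many reasons: records expire, users ask to be forgotten, or an analyst filters the data set. Such requests often come in bursts, and it is worth preparing for them when the data is stored.

We consider three classic objectives. Given a set $X$ of points in a metric space, *facility location* asks for $S\subseteq X$ minimizing $C(X,S)$, where $f$ is a given opening cost. The *$k$-median* ($p=1$) and *$k$-means* ($p=2$) problems ask for $S\subseteq X$ of size at most $k$ minimizing $C_p(X,S)$:
$$C(X,S)=f|S|+\sum_{x\in X}d(x,S),\qquad C_p(X,S)=\sum_{x\in X}d(x,S)^p .$$

Cohen-Addad, Hjuler, Parotsidis, Saulpic and Schwiegelshohn [7] maintain a constant factor approximation for facility location with near-linear update time. Their amortized *recourse*, the number of changes to $S$ per update, is constant. They argue that this update time is nearly optimal, since a new point is described by its distances to all the others.

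A deletion, however, is described by one identifier, and it reveals no new distance. It can still change the clustering completely. After many deletions, the surviving points may form groups that have nothing to do with the original clusters, and finding these groups appears to require a search among all pairs of survivors. *Must deletions be as slow as insertions?*

### 1.1 Our Contribution

We show that they can be exponentially faster. Let $n^*$ bound the number of points present at any time. We say that an algorithm has *fast deletions* if, for every $t$, the first $t$ consecutive deletions after any insertion take $\widetilde O(t)$ time in total. This bounds the time actually spent on those deletions: none of it may be charged to insertions.

- For facility location, we give a deterministic constant factor approximation with fast deletions, $\widetilde O(n^*)$ amortized insertion time and constant amortized recourse (Theorem 2.1).
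- For $k$-median and $k$-means, we give a deterministic constant factor approximation with at most $k$ centers, fast deletions and $\widetilde O(n^*)$ amortized insertion time (Theorem 3.1). The best previous bound was $\widetilde O(k)$ per deletion.
- For $k\ge (n^*)^{1/2+\varepsilon}$, we show that fast deletions force $\Omega(n^*)$ time per insertion (Proposition 3.5).

In particular, after $\widetilde O(n^2)$ preprocessing of an $n$-point metric, any $t$ points can be removed in worst-case time $\widetilde O(t)$, and the removal can be undone in the same time. Thus any subset can be clustered in time $\widetilde O(n)$, whereas $k$-median without preprocessing takes $\Omega(nk)$ time [14].

**Techniques.** Suppose that $m$ nearby points are enough to justify a center. We cover the dense parts of the space by *atoms* of at least $m$ points each. We then group the atoms into *cells*, so that an atom with $g$ neighboring atoms lies in a cell with $\Omega(g)$ atoms. While a cell keeps $\Omega(m)$ points, one center can serve it and its surroundings need not be examined. Once it has $O(m)$ points left, each survivor can read its whole neighbor list. This takes $O(mg)$ time, and by then the cell has lost $\Omega(mg)$ points.

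Our constants are large and we have not optimized them. We do not bound the recourse for $k$-median and $k$-means. Whether every single deletion can take polylogarithmic worst-case time remains open.

### 1.2 Related Work

**Fully Dynamic Algorithms.** Bhattacharya, Lattanzi and Parotsidis [5] handle non-uniform opening costs, with update time near-linear in the number of facilities. For $k$-median and $k$-means, the $\widetilde O(n^*+k^2)$ bound of [7] has been improved to $\widetilde O(k)$, amortized by Bhattacharya, Costa and Farokhnejad [2] and in the worst case by Fan [8]. Both achieve polylogarithmic recourse. The matching lower bound [3] uses only insertions.

**Faster Updates.** The closest result to ours is by Guo, Kulkarni, Li and Xian [12]. They preprocess a general metric on a set $F$ of facilities, and then insert and delete clients in polylogarithmic amortized time. Because they use a tree embedding, their ratio is $O(\log|F|)$, in expectation and against an oblivious adversary. Constant ratios are known with polylogarithmic update time in doubling metrics [11], and with small polynomial update time in Euclidean spaces through nearest neighbor search [4]. Ginart et al. [10] study efficient deletion for Euclidean $k$-means as a form of machine unlearning.

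**Ideas We Use.** Our *levels* approximate the radii of Mettu and Plaxton [13], whose sum estimates the facility location optimum [1]. Our nets resemble the density nets of [6]. The periods and substitute centers that control the recourse come from [7]. Moving a center to a dense spot and pairing it with an optimal center follows [13] and [9].

### 1.3 Preliminaries

All points come from one metric space, and a distance can be queried in constant time. The input is initially empty and $n^*$ is known. A point is *live* if it is currently present, and centers must be live. In Section 3, as in [7], distances between distinct points lie in $[1,\Delta]$. The notation $\widetilde O$ hides factors polylogarithmic in $n^*$ and, in Section 3 only, in $\Delta$.

A *run* is a maximal sequence of consecutive deletions. We write $X$ for the point set right after the latest insertion, $Y\subseteq X$ for the live points, and $t=|X\setminus Y|$. We let $B_P(x,r)=\{y\in P:d(x,y)\le r\}$, and OPT is the optimal cost for $Y$.

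**Roadmap.** Section 2 builds the data structure and applies it to facility location. Section 3 treats $k$-median and $k$-means and proves the lower bound.

## 2 Facility Location with Fast Deletions

This section proves the following result.

**Theorem 2.1.** *There is a deterministic algorithm for facility location under insertions and deletions such that:*

- *the maintained solution always costs $O(1)\cdot \mathrm{OPT}$;*
- *insertions take $\widetilde O(n^*)$ amortized time;*
- *for every $t$, the first $t$ deletions of any run take $\widetilde O(t)$ time in total;*
- *the amortized recourse is $O(1)$.*

We first describe what is prepared during insertions. We then define a solution, bound its cost, and show how to maintain it during a run.

**Preparing for deletions.** A *$(\rho,D)$-net* of a set $P$ is a maximal subset of $\{x\in P:|B_P(x,\rho)|\ge D\}$ whose pairwise distances exceed $2\rho$.

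**Lemma 2.2.** *Let $P$ start empty, undergo $s$ updates, and always have at most $n^*$ points. A $(\rho,D)$-net $N$ of $P$ can be maintained with $O(s)$ changes in total time $\widetilde O(sn^*)$. Within this time we can also maintain, for each $x\in P$, the sets $P$ and $N$ sorted by distance from $x$.*

*Proof.* We store the sorted sets in balanced trees, so a change to $P$ or $N$ costs $\widetilde O(n^*)$. After an update, we remove any net point that was deleted or whose ball has become too small. We then scan $P$ and add points to restore maximality. A deleted point is within distance $\rho$ of at most one net point, so there are at most $s$ removals. Hence there are at most $s+|N|\le 2s$ additions. $\square$

A *layer* has a radius $r$ and a real mass $m\ge 1/128$. It is built from an $(r,4m)$-net $Z$ of $X$ and, for each power of two $1\le D\le n^*$, a $(56r,D)$-net $N_D$ of $Z$. From now on, "net point" means a point of $Z$. The nets are frozen during a run, so a deleted net point still serves as a landmark.

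Each $x\in X$ with $d(x,Z)\le4r$ is assigned to a nearest net point $z(x)$, and is called *inner* if $d(x,Z)\le 3r$. The points assigned to $z$ form the *atom* of $z$. Its inner points include $B_X(z,r)$, which has at least $4m$ points.

Let $\deg(z)=|B_Z(z,56r)|$. We group the net points into *cells* as follows.

1. Scan the points $c\in N_D$, in decreasing order of $D$. If $B_Z(c,56r)$ is disjoint from all earlier kernels, make it the *kernel* of a new cell centered at $c$. Associate with $c$ this new cell, or else an earlier cell whose kernel meets $B_Z(c,56r)$.
2. For $z\in Z$ with $D\le\deg(z)<2D$, take the nearest $c\in N_D$, which is within $112r$. The cell associated with $c$ is the *home* of $z$.

A cell consists of its kernel and the net points whose home it is. Its *points* are the points of their atoms. By construction:

- each net point lies in at most two cells;
- the net points of a cell are within $224r$ of its center, and its points are within $228r$;
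- the kernel of the home of $z$ has more than $\deg(z)/2$ net points.

The balls scanned for one value of $D$ are disjoint. So, given the nets, the atoms and cells are built in time $\widetilde O(|X|)$.

**Estimating densities.** Let $w(z)$ be the number of live inner points in the atom of $z$, rounded down to a power of two, or $0$ if there are none.

- A cell is *standing* if it had at least $130m$ points at $t=0$ and still has at least $65m$ live points. It *falls* when it stops standing.
- A net point is *sheltered* if it lies in a standing cell.
- A net point $z$ is *active* if it is sheltered, or if its atom has a live point and $\sum_{v\in B_Z(z,6r)}w(v)\ge m$.
- A live point $x$ is *flagged* if $z(x)$ is defined and is within $14r$ of an active net point.

During a run, each of these properties can be lost but not gained.

Let $W(z)$ be the set of live inner points in the atoms of $B_Z(z,6r)$. Let $T(z)$ be the set of all live points in the atoms of $B_Z(z,14r)$. These sets lie within $9r$ and $18r$ of $z$, respectively. If $d(y,W(z))\le r$, then $d(y,Z)\le4r$ and $d(z(y),z)\le 4r+r+9r$. Hence
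$$\{y\in Y: d(y,W(z))\le r\}\subseteq T(z).\tag{1}$$

**Lemma 2.3.** *In a layer $(r,m)$, the following hold for all $x\in Y$ and $z\in Z$.*

*(a) If $|B_Y(x,r)|\ge4m$, then $x$ is flagged.*

*(b) If $x$ is flagged, then $|B_Y(x,500r)|\ge m$.*

*(c) If $z$ is inactive, then at least $2m$ points of its atom have been deleted.*

*Proof.* (a) By maximality of $Z$, we have $d(x,z(x))\le2r$. Every $y\in B_Y(x,r)$ is therefore inner, with $d(z(y),z(x))\le6r$. Rounding loses at most a factor $2$, so $z(x)$ is active.

(b) Some active $z$ is within $18r$ of $x$. If $z$ is sheltered, the points of its standing cell are within $452r$ of $z$. Otherwise $|W(z)|\ge m$.

(c) We have $w(z)<m$, so fewer than $2m$ inner points of the atom are live. There were at least $4m$. $\square$

**Choosing the facilities.** Fix $f>0$ and $p\in\{1,2\}$. Facility location only needs $p=1$. The *chain* of $f$ consists of the layers $(r,m)$ where $r$ is an integer power of two and $m=f/r^p\ge1/16$. Layers with $4m>n^*$ are empty, so we store only $O(\log n^*)$ layers.

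The layer of largest radius has $m\le1/4$, and so flags every live point. The *level* $\ell(x)$ of a live point is the smallest radius at which it is flagged. Levels only increase during a run. Applying Lemma 2.3(a) at radius $\ell(x)/2$ gives
$$|B_Y(x,\ell(x)/2)|<16f/\ell(x)^p.\tag{2}$$

In the layer of radius $r$, a live point is *low* if its level is less than $r$. Each layer has two kinds of *sites*.

- A *crowd* is a standing cell with no low point. Its *territory* is its set of live points.
- Call $z\in Z$ *eligible* if it is active, no net point within $14r$ of it is sheltered, and $T(z)$ has no low point. The *posts* are a maximal set of eligible net points with pairwise distances greater than $28r$. The territory of a post $z$ is $T(z)$.

We write $T(u)$ for the territory of any site $u$. Each site opens one facility $s(u)\in T(u)$. For now, $s(u)$ is any live point of the crowd, or of the post's own atom.

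**Lemma 2.4.** *(a) The territory of a site of layer $(r,m)$ has at least $m$ points, all of level $r$.*

*(b) The territory of a post meets no other territory of the chain. Every point lies in at most two territories.*

*(c) Every live point $x$ can be attached to a site of radius at most $\ell(x)$ whose whole territory is within $1000\,\ell(x)$ of $x$.*

*Proof.* (a) A crowd has at least $65m$ live points. A post $z$ is active and unsheltered, so $|W(z)|\ge m$. In both cases the points of the territory are flagged and not low.

(b) By (a), territories in different layers are disjoint. Within a layer, two posts are too far apart to share an atom, and the territory of a post contains no sheltered atom. Each atom lies in at most two cells.

(c) Let $r=\ell(x)$. Move from $x$ to $z(x)$, and then to an active $z$ within $14r$ of $z(x)$. At least one of the following moves is available:

- go to a sheltered net point within $14r$ of $z$, and then to its standing cell, which is a crowd or contains a low point;
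- go to a net point within $14r$ of $z$ whose atom contains a low point;
- go to a post within $28r$ of $z$.

Indeed, if the first two are unavailable, then $z$ is eligible. We thus reach a site whose territory is within $500r$ of $x$, or a low point within $500r$ of $x$. A low point has level at most $r/2$, and we continue from it by induction. $\square$

**Lemma 2.5.** *For every point $o$, the live points $x$ with $d(x,o)\le\ell(x)/4$ satisfy $\sum\ell(x)^p\le16f$. For $p=1$, the chain has at most $32\,\mathrm{OPT}/f$ sites, and their facilities cost at most $\alpha\cdot\mathrm{OPT}$, where $\alpha=16032$.*

*Proof.* Among these points, let $y$ have the largest level. All of them lie in $B_Y(y,\ell(y)/2)$, so (2) gives the first claim.

Let $p=1$ and let $O$ be an optimal solution. Then $\sum_{x\in Y}\ell(x)\le16f|O|+4\sum_x d(x,O)\le16\,\mathrm{OPT}$. By Lemma 2.4, the levels in each territory sum to at least $f$, so there are at most $2\sum_x\ell(x)/f$ sites. The connection cost is at most $1000\sum_x\ell(x)$. $\square$

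**Processing a run.** The next lemma is the core of the paper.

**Lemma 2.6.** *Given its nets, a chain can be initialized in time $\widetilde O(|X|)$. Its flags, levels, sites and facilities can be maintained during the first $t$ deletions in time $\widetilde O(t)$, and $O(t)$ sites disappear during these deletions. The same time bounds hold for the flags of a single layer, in which $O(t)$ points lose their flag.*

*Proof.* Every atom and cell keeps lists of its live points and its low points. The *state* of a net point $v$ consists of $w(v)$ and four bits: whether $v$ is sheltered, whether it is active, whether its atom has a low point, and whether it is a post.

A net point $z$ is *exposed* at the first moment, possibly $t=0$, when it is unsheltered and its atom has a live point. It then reads the states of $B_Z(z,28r)$ and registers as a *watcher* of each of these net points. A net point sends a message to its watchers whenever its state changes.

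Using balanced trees, an exposed $z$ spends $\widetilde O(1)$ time per message. It then knows whether it is active, whether its atom is flagged, whether it is eligible, and whether a post is within $28r$. An unexposed net point needs no messages: either it is sheltered, and so active and ineligible, or it is inactive with no live point.

After a deletion we update, in this order, the counts and cells, the activity bits, the flags, the levels, and the sites. A post remains a post while it is eligible. An eligible net point with no post within $28r$ becomes one, and announces this at once. A post can lose eligibility only by becoming inactive, which is permanent. So each bit flips at most twice, and each state changes $O(\log n^*)$ times.

*Falls.* Fix a layer $(r,m)$. A cell that starts with $M$ points falls only after more than $M/2$ of them are deleted. Each point lies in at most two cells, so the initial sizes of the fallen cells sum to at most $4t$. We can therefore visit all net points of a cell when it falls.

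*Registrations.* Call $z$ *light* if $\deg(z)<65$, and *heavy* otherwise. Exposing a light net point takes $\widetilde O(1)$ time, and happens at $t=0$ or at a fall. If a light $z$ watches $v$, then $B_Z(v,28r)\subseteq B_Z(z,56r)$. Hence every net point has fewer than $65$ light watchers.

The kernel of the home of a heavy net point has at least $33$ net points, so this cell is standing at $t=0$. A heavy net point is thus exposed only after its home has fallen. Consider a falling cell with $g$ net points in its kernel and $M\ge4mg$ initial points. Fewer than $65m$ of its atoms still have a live point, and every net point whose home it is has degree less than $2g$. These net points make at most $130mg\le33M$ registrations. So heavy net points make no registration at $t=0$, and $O(t)$ in total. This also proves the bound on initialization.

*State changes.* Each deletion changes at most one value $w(v)$ in the layer. Falls change $O(t)$ shelter bits. By Lemma 2.3(c), at most $t/(2m)$ net points become inactive.

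When the points of the atom of $z$ lose their flag, $z$ is inactive. Its home is then not standing, so the atom has fewer than $130m$ live points. Hence at most $65t$ points lose their flag in the layer. We visit each of them, recompute its level, and update the low lists of its atom and cells in every layer. Over the whole chain, this takes $\widetilde O(t)$ time and changes $\widetilde O(t)$ low bits.

*Messages.* A heavy watcher receives $O(\log n^*)$ messages per registration, and each state change reaches fewer than $65$ light watchers. So $\widetilde O(t)$ messages are sent, apart from announcements of new posts. After initialization, a net point becomes a post only when it has just been exposed or has just received one of those messages. There are thus $\widetilde O(t)$ new posts, and $\widetilde O(t)$ announcement messages.

Finally, at most $t/(2m)$ posts and $2t/(65m)$ crowds disappear from layer $(r,m)$. The masses of a chain form a geometric sequence bounded below by $1/16$, so these bounds sum to $O(t)$. $\square$

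**Handling any sequence of updates.** Rebuilding the chain at every insertion could change many facilities. We avoid this with the lazy periods of [7]. We use [7, Lemma 2.2], which implies that if $\tau$ updates change the optimal cost from $A$ to $A'$, then
$$A/2-\tau f\le A'\le2(A+\tau f).\tag{3}$$

*Proof of Theorem 2.1.* At each insertion, we feed the deletions of the preceding run and the new point to the nets, and initialize the chain again. We apply Lemma 2.2 first to each $Z$, and then to the nets $N_D$ of $Z$. There are no more deletions than insertions, so this takes $\widetilde O(n^*)$ amortized time per insertion. During runs we use Lemma 2.6.

The output is organized in *periods*, each beginning with an insertion. At that moment we output the facilities $S$ of the chain. We partition $X$ by nearest facility, and sort each part by distance from its facility. Let $K=C(X,S)/f$ and $L=K/(8\alpha)$, and number the following updates $\tau=1,2,\dots$. The next period begins with the first insertion that has $\tau\ge L$.

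While $\tau\le2L$, we output the first live point of each part, together with the live points inserted since the period began. The recourse is $O(1)$ per update. By the triangle inequality, connection costs at most double, so the cost is at most $3Kf$. By (3), the optimum is at least $Kf/(2\alpha)-2Lf=Kf/(4\alpha)$. The ratio is therefore at most $12\alpha$.

If the period reaches $\tau>2L$, we output the facilities of the chain until it ends. All updates numbered at least $L$ have then been deletions, so the current run has length $t>\tau/2$, and $K+\tau=O(t)$. By (3) and Lemma 2.5, the chain has $O(K+\tau)$ sites. Switching to it thus takes $\widetilde O(t)$ time and $O(t)$ recourse. By Lemma 2.6, $O(t)$ sites disappear in the run, so $O(t)$ sites appear. A site changes its facility only when that point is deleted, which happens at most $2t$ times.

Finally, a completed period with $\tau$ updates has $\tau\ge L$. Its last output, and the value $K$ of the next period, are therefore of size $O(\tau)$. Starting the next period takes $O(\tau)$ recourse and $\widetilde O(\tau n^*)$ time, spent during an insertion. Summing over the periods proves the theorem. $\square$

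The insertion time is optimal up to logarithmic factors, because the $\Omega(n^*)$ bound of [7, Proposition 2.4] uses only insertions.

## 3 k-Median and k-Means with Fast Deletions

We now impose the budget of $k$ centers.

**Theorem 3.1.** *For $p\in\{1,2\}$, there is a deterministic algorithm that maintains a list $S$ of at most $k$ live points with $C_p(Y,S)=O(1)\cdot\mathrm{OPT}$. Insertions take $\widetilde O(n^*)$ amortized time. For every $t$, the first $t$ deletions of any run take $\widetilde O(t)$ time in total.*

The algorithm keeps $\widetilde O(1)$ explicit candidate lists, and returns a pointer to one of them after each update. If $|Y|\le k$, it returns $Y$. We assume from now on that $|Y|>k$, so that $\mathrm{OPT}\ge1$.

We maintain the chain of every power of two $f$ between $2^{-24}$ and $2n^*\Delta^p$. For the smallest $f$, levels are at most $2^{-10}$. By Lemma 2.4(c), every live point is then a facility, so there are more than $k$ sites. For the largest $f$, each nonempty layer has $r\ge\Delta$, and hence one atom and one cell. All points then have the same level, and there is one site. Therefore some $f$ is *critical*: the chain of $f$ has more than $k$ sites, and the chain of $2f$ has at most $k$.

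We will return the facilities of $k$ sites of a critical chain. The chain of $2f$ tells us which sites to keep. By itself this would lose $O(f)$ for each optimal center, which can be far more than OPT in total. We therefore also place the facilities of posts more carefully.

**Placing the facilities.** For each layer $(r,m)$ of a chain, we keep auxiliary layers $(r',m/8)$ for all powers of two $r'\in[1/n^*,r]$. Let $\sigma(x)$ be the smallest $r'$ whose auxiliary layer flags $x$, or $\infty$ if there is none. The facility $s(z)$ of a post of layer $(r,m)$ is now a point of $W(z)$ that minimizes $\sigma$.

**Selecting the sites.** For each $f$, *mark* the facilities of the chain of $2f$. A site of the chain of $f$ is *required* if a marked point is attached to it, as in Lemma 2.4(c). Order the sites with the required ones first. The candidate list of $f$ consists of the facilities of the first $k$ sites. We return the list of a critical $f$, in which case all required sites are selected.

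**Lemma 3.2.** *The candidate lists can be maintained within the time bounds of Theorem 3.1.*

*Proof.* There are $\widetilde O(1)$ layers. Insertions update their nets as in Theorem 2.1 and rebuild everything else. Consider a run.

By Lemma 2.6, the values $\sigma(x)$ change $\widetilde O(t)$ times, and they only increase. Add to the state of a net point the minimum of $\sigma$ over the live inner points of its atom. This entry changes $\widetilde O(1)$ times per net point and $\widetilde O(t)$ times overall, so the message bound still holds. A post can now find its facility in $\widetilde O(1)$ time. It must choose again only when that point is deleted or its value of $\sigma$ changes. Hence facilities and marks change $\widetilde O(t)$ times.

To maintain the attachments, we store the walks of Lemma 2.4(c) as a forest. There is one node for each role that a point, net point or cell plays in these walks, with a pointer to a valid next step. A sheltered net point uses itself for both moves between net points. The roots are the sites, and the depth is $O(\log n^*)$. Every pointer leads

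- from a point to its net point,
- from a net point to itself or to one that it watches,
- from a net point to one of its cells, or
- from an atom or cell to one of its low points.

We replace a pointer only when it becomes invalid. This is caused by a message, a fall, a deletion or a level change, and a point is the target of at most three pointers per layer. The counts in Lemma 2.6 thus give $\widetilde O(t)$ pointer changes. After each deletion, we first cut the invalid pointers and then add the new ones.

Each node stores the number of marks in its subtree. Changing a pointer or a mark updates these numbers along $O(1)$ paths. So we know the required sites, and a balanced tree maintains the first $k$ sites in $\widetilde O(1)$ time per change. $\square$

**Bounding the cost.** Fix a critical $f$ and an optimal solution $O\subseteq Y$. Let $\delta(x)=d(x,O)$, and let $Y_o$ be the set of points served by $o\in O$. For a site $u$ of the chain of $f$, let $\mathrm{cost}(u)=\sum_{x\in T(u)}\delta(x)^p$. By Lemma 2.4(b), these costs sum to at most $2\,\mathrm{OPT}$.

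A post $z$ of radius $r$ *owns* the points of $O$ within $r/2$ of $W(z)$. By (1), these points lie in $T(z)$, so no center has two owners. A post is *good* if it owns exactly one center. We show that a good post replaces its center well, and that almost all sites are good posts.

**Lemma 3.3.** *If a good post $z$ owns $o$, then*
$$\sum_{x\in Y_o}d(x,s(z))^p=O\Big(\sum_{x\in Y_o}\delta(x)^p+\mathrm{cost}(z)+|T(z)|/n^*\Big).$$

*Proof.* Let $(r,m)$ be the layer of $z$, let $s=s(z)$, and let $\kappa=(\mathrm{cost}(z)/m)^{1/p}$. The set $T(z)$ has diameter at most $36r$. A live point $y$ within $r/4$ of $W(z)$ lies in $T(z)$, and either is served by $o$ or has $\delta(y)>r/4$. In both cases
$$d(y,o)\le144\,\delta(y).\tag{4}$$

Let $r'$ be the smallest power of two that is at least $\max(576\kappa,1/n^*)$. We claim that $d(s,o)=O(r')$. This is clear if $r'>r/2000$, so assume otherwise.

At least $m/2$ points of $W(z)$ have $\delta\le2\kappa$. By (4), they are within $576\kappa$ of each other. By Lemma 2.3(a), they are flagged in the layer $(r',m/8)$, so $\sigma(s)\le r'$. By Lemma 2.3(b), at least $m/8$ live points lie within $500r'\le r/4$ of $s$. They belong to $T(z)$, so one of them, $y$, has $\delta(y)\le8\kappa$. Now (4) gives $d(s,o)\le500r'+144\cdot8\kappa=O(r')$, as claimed.

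Since $m\le|T(z)|$, it follows that $m\cdot d(s,o)^p=O(\mathrm{cost}(z)+|T(z)|/n^*)$. A point $x\in Y_o$ with $\delta(x)>r/2$ has $d(x,s)\le73\,\delta(x)$. The center $o$ has level $r$, so by (2) fewer than $16m$ points of $Y_o$ remain. Each of them has $d(x,s)\le\delta(x)+d(s,o)$. $\square$

**Lemma 3.4.** *All but $O(\mathrm{OPT}/f)$ sites of the chain of $f$ are good posts.*

*Proof.* Let $g$ be the number of good posts. Call any other site *expensive* if its cost is at least $f/256^p$, and *cheap* otherwise. Let $e$ and $h$ be their respective numbers. Then $e=O(\mathrm{OPT}/f)$.

A post that owns no center has cost at least $m(r/2)^p=f/2^p$. So every cheap post owns at least two centers.

In a cheap crowd of layer $(r,m)$, fewer than $m$ points have $\delta(x)>r/256$. Call its other points *close*. There are at least $64m$ of them, so their values $\ell(x)^p$ sum to at least $64f$.

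We claim that the center $o$ serving a close point $x$ has no owner. Suppose that a post $z$ of radius $r_z$ owns $o$. Since $x\notin T(z)$, (1) gives $\ell(x)/256\ge d(x,o)>r_z/2$. Then all of $T(z)$ is within $\ell(x)/256+36r_z<\ell(x)/2$ of $x$. But $|T(z)|\ge f/r_z^p>128f/\ell(x)^p$, which contradicts (2).

A point lies in at most two crowds. By Lemma 2.5, the close points served by one center have total $\ell^p$ at most $16f$. So there are at least twice as many unowned centers as cheap crowds. Altogether,
$$g+2h\le|O|\le k<g+e+h,$$
where the last inequality holds because $f$ is critical. Hence $h<e$. $\square$

*Proof of Theorem 3.1.* The time bounds are given by Lemma 3.2. Call $o\in O$ *matched* if it is owned by a good post among the $k$ selected sites. Territories of posts are disjoint, so by Lemma 3.3 the clusters of matched centers cost $O(\mathrm{OPT}+1)=O(\mathrm{OPT})$ in our solution. By Lemma 3.4, only $O(\mathrm{OPT}/f)$ centers are unmatched.

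Let $\ell$ and $\ell'$ be the levels in the chains of $f$ and $2f$. By Lemma 2.4, each $x\in Y$ is within $1000\,\ell'(x)$ of a marked point $a$ with $\ell'(a)\le\ell'(x)$. Lemma 2.3(b) gives $|B_Y(a,500\,\ell'(a))|\ge2f/\ell'(a)^p$. Together with (2), this forces $\ell(a)<1000\,\ell'(a)$. The site to which $a$ is attached in the chain of $f$ is required, and its facility is within $1000\,\ell(a)$ of $a$. Hence $d(x,S)=O(\ell'(x))$.

By Lemma 2.5 for the chain of $2f$,
$$\sum_{x\in Y_o}\ell'(x)^p\le32f+4^p\sum_{x\in Y_o}\delta(x)^p .$$
Summing over the $O(\mathrm{OPT}/f)$ unmatched centers gives $O(\mathrm{OPT})$. $\square$

We end by showing that, for large $k$, fast deletions cannot be combined with the $\widetilde O(k)$ insertion time of [2, 8] unless $k$ is nearly linear.

**Proposition 3.5.** *Let $k<n$ and $\beta\ge1$. Suppose that a randomized algorithm for $k$-median or $k$-means makes at most $q_1$ distance queries during $n$ insertions, and at most $q_2$ during $n-k-1$ subsequent deletions. If its final solution is a $\beta$-approximation with probability at least $1/2$ on every such input, then*
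$$\frac{q_1}{\binom n2}+\frac{q_2}{\binom{k+1}2}+\frac2{k+1}\ge\frac12 .$$
*In particular, for constant $\beta$ and $k\ge n^{1/2+\varepsilon}$, fast deletions require $\Omega(n)$ amortized time per insertion.*

*Proof.* Choose the set $Y$ of $k+1$ survivors uniformly at random, and then a uniformly random pair in $Y$. This pair has distance $1$, and all other distances are $2\beta$. A $\beta$-approximation must omit exactly one point of $Y$, and that point must belong to the pair.

Run the algorithm with the same coins and the same updates on the metric in which all distances are $2\beta$. The two executions agree unless the second one queries the pair. During the insertions, the second execution is independent of the pair, so it queries the pair with probability at most $q_1/\binom n2$. Given $Y$ and the coins, the pair is still uniform in $Y$. So the second execution queries it during the deletions with probability at most $q_2/\binom{k+1}2$, and its output is correct for the pair with probability at most $2/(k+1)$. A union bound gives the inequality.

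With fast deletions, $q_2=\widetilde O(n)=o(k^2)$, and so $q_1=\Omega(n^2)$. $\square$
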